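# ON THE MEMORY NEEDED TO ESTIMATE ENTROPY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Morton (1993) related root-$n$ estimation of entropy to tail weight, smoothness and dimension, and found that their cheap estimator fails in dimensions where their expensive one succeeds. We determine how much of this conflict is unavoidable when cost is measured by memory and by passes through the data. We consider a known class of $p$-variate densities that are $O(\|x\|^{-\alpha})$ and whose logarithms have Hölder smoothness $s$, with local norms that may grow logarithmically as the density decreases. An estimator reads the $n$ observations $T$ times in a fixed order and retains $M$ bits, where $M$ exceeds a power of $\log n$. If $TM=n^\mu$ with $\mu\le1$, the minimax absolute error is $n^{-r+o(1)}$, where

$$r=\min\left[\frac12,\ 1-\frac p\alpha,\ \max\left\{\frac{(2+\mu)s}{2s+p},\ \frac{2(1+\mu)s}{4s+p}\right\}\right].$$

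Suppose $\alpha>2p$. For $p\le2s$, one pass and polylogarithmic memory give an efficient estimator. For $2s<p<4s$, a budget $TM=n^{p/(2s)-1}$ is, up to logarithmic factors, sufficient for efficiency and necessary for uniform root-$n$ consistency.

*Key words and phrases:* Communication complexity, efficiency, entropy, histogram, memory, minimax rate, streaming estimator.

## 1. Introduction

Our starting point is a difficulty left by Hall and Morton (1993). Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^p$, and write

$$I=\int f\log f,\qquad \bar I=n^{-1}\sum_{i=1}^n\log f(X_i).$$

Call an estimator $\hat I$ *efficient* if $\hat I=\bar I+o_p(n^{-1/2})$. Under tail conditions, Hall and Morton found that a histogram estimator is efficient for $p=1$ and can be root-$n$ consistent only for $p\le2$. Their kernel estimator is efficient for $p\le3$, and Joe (1989) had reached root-$n$ consistency for $p=4$. Histograms exploit $s=1$ derivative and nonnegative kernels exploit $s=2$, so in both cases the boundary is $p=2s$. The difficulty is that the kernel estimator examines all pairs of observations, which they found too costly for projection pursuit, while the histogram loses efficiency already in the plane.

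The line $p=2s$ is not a statistical boundary. For smooth integral functionals the root-$n$ rate persists up to $p=4s$, and beyond that the optimal rate is $n^{-4s/(4s+p)}$. See Bickel and Ritov (1988), Birgé and Massart (1995), Laurent (1996) and Kerkyacharian and Picard (1996). For densities with unbounded support, Berrett, Samworth and Yuan (2019) obtained efficiency when $s>p/2$ and more than $p$ moments are finite. Han, Jiao, Weissman and Wu (2020) showed that slower rates hold on Lipschitz balls, where the density may approach zero freely. These methods retain either the sample or a number of statistics that grows as a power of $n$.

We have three aims. The first is to construct efficient estimators that retain much less. The second is to show that $p=2s$ is after all a true boundary: beyond it, *every* uniformly root-$n$ consistent estimator that reads the data sequentially needs polynomial memory or polynomially many passes. The third is to find the optimal exponent for every combination of tail weight, smoothness, dimension, memory and number of passes.

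Earlier work on entropy under memory limits concerns finite alphabets; see Acharya, Bhadane, Indyk and Sun (2019), Aliakbarpour, McGregor, Nelson and Waingarten (2022), and the preprint arXiv:2612.32352. The closest lower bounds known to us are those of Diakonikolas, Gouleakis, Kane and Rao (2019) for testing uniformity in one pass. They do not yield the threshold $n^{p/(2s)-1}$, and we compare them with ours in Subsection 4.1.

Several ingredients are borrowed. Our first estimator combines multilevel Monte Carlo (Giles (2008)) with inverse sampling (Haldane (1945)); waiting times are also used by Aliakbarpour *et al.* Our second uses a cubic correction of the kind developed by Kerkyacharian and Picard and by Robins, Li, Tchetgen and van der Vaart (2008). The lower bound uses repeated halving of the data stream, a device of Dinur (2020) in cryptography. It also uses the information method of Hadar, Liu, Polyanskiy and Shayevitz (2019), in a form for rare events whose binary prototype is due to Liu (2023). We prove the version that we need.

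Section 2 states the results, Section 3 constructs the estimators, and Section 4 gives the lower bounds.

## 2. Convergence rates

### 2.1 *The model*

Fix $s>0$, $\alpha>p$ and a constant $B$ that is sufficiently large in terms of $p,s,\alpha$. Put

$$\sigma=2s/p,\qquad \gamma=1-p/\alpha .$$

Write $P$ for the law of $X_1$. The Hölder norm $\|\cdot\|_{C^s}$ controls the derivatives of order less than $s$, together with the Hölder constants, of exponent $s-\lceil s\rceil+1$, of the highest of them. A *unit cube* is a translate of $[0,1)^p$ by an integer vector. Let $\mathcal F$ be the class of densities such that

$$f(x)\le B(1+\|x\|)^{-\alpha},\tag{2.1}$$

and such that on each unit cube $U$, either $f=0$ or

$$\|\log f\|_{C^s(U)}\le B\{1+|\log P(U)|\}^B.\tag{2.2}$$

For suitable $B$, this covers Hall and Morton's model $c_1(c_2+\|x\|^2)^{-\alpha/2}$, any finite normal mixture, and any $C^s$ density on $[0,1)^p$ that is bounded away from zero. Integrating the minimum of $t$ and the envelope (2.1) gives

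$$\int_{\{f\le t\}}f\le Ct^\gamma,\qquad \sum_{U:P(U)\le t}P(U)\le Ct^\gamma .\tag{2.3}$$

In particular, each moment of $\log f(X_1)$ is bounded uniformly over $\mathcal F$. Constants $c,C$ depend only on $p,s,\alpha,B$ unless we say otherwise.

A *$(T,M)$-estimator* has a state in $\{0,1\}^M$ and reads $X_1,\dots,X_n$, in this order, $T$ times. At each step the new state is a measurable function of the old state, the current observation, the step number and a random seed independent of the data. The estimate is a function of the final state and the seed. Computation within a step is unrestricted, and the seed is not charged to memory. Our own estimators need only fresh random numbers. Define

$$\mathcal R_n(T,M)=\inf_{\hat I}\sup_{f\in\mathcal F}E|\hat I-I|,$$

the infimum being over $(T,M)$-estimators.

### 2.2 *Main results*

Put

$$\mu=\min\left\{1,\frac{\log(TM)}{\log n}\right\},\qquad 
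\beta(\mu)=\max\left\{\frac{(2+\mu)s}{2s+p},\ \frac{2(1+\mu)s}{4s+p}\right\}.$$

**THEOREM 2.1.** *There is a constant $C$ such that, for each $\eta>0$, all sufficiently large $n$ and all $T,M\ge1$,*

$$\mathcal R_n(T,M)\ge\max\left\{(\log n)^{-C}n^{-\min\{1/2,\beta(\mu)\}},\ n^{-\gamma-\eta}\right\}.\tag{2.4}$$

*If also $M\ge(\log n)^C$, then*

$$\mathcal R_n(T,M)\le(\log n)^C\,n^{-\min\{1/2,\gamma,\beta(\mu)\}}.\tag{2.5}$$

**THEOREM 2.2.** *Assume $\alpha>2p$ and $p<4s$. There is a constant $C$ with the following properties.*

(a) *If $M\ge(\log n)^C$ and $TM\ge n^{p/(2s)-1}(\log n)^C$, then some $(T,M)$-estimator satisfies*

$$\sup_{f\in\mathcal F}E|\hat I-\bar I|=o(n^{-1/2}).$$

*Consequently $n^{1/2}(\hat I-I)$ is asymptotically $N(0,\operatorname{var}\log f(X_1))$.*

(b) *If $p>2s$ and $TM\le n^{p/(2s)-1}(\log n)^{-C}$, then every $(T,M)$-estimator satisfies*

$$\sup_{f\in\mathcal F}\Pr\left(|\hat I-I|>n^{-1/2}\log n\right)\ge\tfrac12-o(1).$$

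*This remains true if the supremum is confined to densities on $[0,1)^p$ with values in $[1/2,3/2]$.*

For example, take $s=2$ and $\alpha>2p$. One pass and polylogarithmic memory give efficiency for $p\le4$. For $p=5,6,7$ the required budgets are $n^{1/4}$, $n^{1/2}$ and $n^{3/4}$, up to logarithmic factors.

If $p\ge4s$ and $\gamma\ge4s/(4s+p)$, the unrestricted optimal exponent is reached only when $TM\ge n^{1-o(1)}$. An estimator with polylogarithmic memory must then read $n^{2-o(1)}$ data values, essentially as many as there are pairs of observations.

The two expressions in $\beta$ cross at $\mu=2\sigma$, where both equal $\sigma$. They correspond to different uses of memory. Below the crossing we watch a changing selection of bins, and above it we store observations.

We have not optimized the logarithmic factors, and we make no claim about performance in small samples. On the boundaries $p=4s$ and $\alpha=2p$ we determine the exponent but do not decide efficiency.

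## 3. Estimators

### 3.1 *Summary*

Subsections 3.2 and 3.3 each construct an estimator with error about $n^{-\min(a,\gamma)}$, for a prescribed exponent $a$. The first treats $a\le\sigma$ and the second $a\ge\sigma$. In both we write $\kappa=a/\sigma$. Proofs, including the accounting of memory, are in Subsection 3.4.

The constructions involve a large constant $A$, and a constant $A'$ that is large in terms of $A$. Let $h_0$ be the largest power of $1/2$ not exceeding $(\log n)^{-A}$, and put $k_0=h_0^{-p}$. A *bin* is a dyadic cube of side $h\le h_0$, and a *base bin* has side $h_0$. For a bin $Q=x_Q+h[0,1)^p$ put

$$k=h^{-p},\qquad q_Q=P(Q),\qquad g_Q(y)=f(x_Q+hy)/(kq_Q).$$

Thus $g_Q$ is the conditional density in $Q$, rescaled to $[0,1)^p$. Approximating polynomials always have degree less than $s$.

### 3.2 *A histogram with roving bins*

Let $0<a\le\min(\sigma,1/2)$, and put

$$\mu_1=(2\kappa+2a-2)_+,\qquad J=\lceil k_0^3n^{\mu_1}\rceil,\qquad K=\lceil\log_2n\rceil,\qquad L=K^2.$$

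Let $D_0=[-R_0,R_0)^p$ with $R_0=\lceil(\log n)^{A'}\rceil$. We start from Hall and Morton's histogram estimator on the base bins in $D_0$,

$$\hat I_0=\sum_{Q\subset D_0}\hat q_Q\log(k_0\hat q_Q),$$

where $\hat q_Q$ is the sample proportion in $Q$. It has only polylogarithmically many bins, so its bias is large. We estimate the bias one scale at a time.

*The correction in one bin.* In $L^2([0,1)^p)$, let $\Pi'$ be the projection onto functions that are polynomial on each of the $2^p$ cubes of side $1/2$. If $h<h_0$, let $\Pi$ be the projection onto polynomials, and put $\delta=h^s$. If $h=h_0$, let $\Pi$ be the projection onto constants, and put $\delta=\delta_0=h_0^{\min(s,1)}$. Define

$$\Psi_Q=\sum_{r=2}^K\frac1{r(r-1)}\int\{(1-\Pi'g_Q)^r-(1-\Pi g_Q)^r\}.$$

Given $K$ batches of $m$ observations in $Q$, let $\hat g_i'$ be the usual unbiased orthogonal series estimator of $\Pi'g_Q$ from batch $i$, and let $\hat g_i=\Pi\hat g_i'$. Then

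$$\hat\Psi_Q=\sum_{r=2}^K\frac1{r(r-1)}\int\Big\{\prod_{i\le r}(1-\hat g_i')-\prod_{i\le r}(1-\hat g_i)\Big\}$$

is unbiased for $\Psi_Q$.

*The choice of bins.* Consider each dyadic $h\le h_0$ with $k\le n$, and each power of two $b\le n/2$. Put

$$\phi=Lk/b,\qquad N=n\phi .$$

The pair $(h,b)$ deals with bins of side $h$ where the density is of order $\phi$. We use the pair if

$$\phi\le4B\quad\text{and}\quad k\le k_0N^\kappa .\tag{3.1}$$

Let $\mathcal Q$ be the set of bins of side $h$ in $[-R,R)^p$, where $R=\lceil(4B/\phi)^{1/\alpha}\rceil$. Then $k\le\#\mathcal Q\le Ck\phi^{\gamma-1}$, and all other bins of side $h$ have $q_Q<L/(4b)$. Put

$$t=\min\{b\lceil\delta^{-2}\rceil,\lfloor n/2\rfloor\},\qquad m=\lfloor Kt/(8b)\rfloor .$$

Cut the data into $\lfloor n/(2t)\rfloor$ consecutive *epochs* of length $2t$, and run $J$ *probes* in each epoch.

A probe draws $Q$ uniformly from $\mathcal Q$, independently of everything else. Let $\tau$ be the position, within the epoch, of the $L$th observation in $Q$. The probe returns zero unless $b/2<\tau\le b$ and the second half of the epoch has at least $Km$ observations in $Q$. In that case it computes $\hat\Psi_Q$ from the first $Km$ of these and returns

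$$\#\mathcal Q\,\frac{L-1}{\tau-1}\{\hat\Psi_Q+\chi_Q\Lambda(\tau)\},\qquad \Lambda(\tau)=\log k_0-\sum_{i=L-1}^{\tau-2}\frac1i.\tag{3.2}$$

Here $\chi_Q=1$ for base bins outside $D_0$, and $\chi_Q=0$ for all other bins.

Let $S_{h,b}$ be the average return over all probes and epochs for the pair $(h,b)$. Our estimator is

$$\hat I=\hat I_0+\sum_{(h,b)}S_{h,b}.$$

**PROPOSITION 3.1.** *For suitable $A,A'$ and large $n$, we have $E|\hat I-I|\le(\log n)^Cn^{-\min(a,\gamma)}$, uniformly in $f\in\mathcal F$ and in $a$. If $a=1/2$, $\sigma>1/2$ and $\gamma>1/2$, then $\sup_{\mathcal F}E|\hat I-\bar I|=o(n^{-1/2})$.*

### 3.3 *An estimator that stores observations*

Now let $\sigma\le a\le2\sigma/(1+2\sigma)$. Then

$$1\le\kappa\le2/(1+2\sigma),\qquad \mu_2:=\kappa+2a-1\le1.$$

Cut the data into five consecutive segments of length $n'=\lfloor n/5\rfloor$.

From the first segment keep $J=\min(\lceil n^{\mu_2}\rceil,n')$ observations $Z_1,\dots,Z_J$.

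Let $N_Q$ be the count of the second segment in the base bin $Q$. Let $D$ be the union of the base bins in $[-n,n)^p$ with $N_Q\ge(\log n)^{A'}$. Give each of these bins three nested dyadic partitions, called *coarse*, *middle* and *fine*, with

$$N_Q^{1/(1+\sigma)},\qquad N_Q^{(1+\kappa)/2},\qquad N_Q^\kappa$$

equal cubes respectively, each number being rounded up to a power of $2^p$.

From the third segment form the orthogonal series estimator $\tilde f$ of $f$ on $D$, using polynomials on the coarse cubes.

Let $G_1,G_2$ be the kernels of the orthogonal projections in $L^2(\tilde f\,dx)$ onto piecewise polynomials on the middle and fine cubes. Let $\hat u_j(z)$ be the average of $G_j(z,X_i)-1$ over the fourth segment, and let $\hat u_1'(z)$ be the corresponding average over the fifth. Put

$$\xi(z)=\log\tilde f(z)+\tfrac12\hat u_2(z)+\tfrac16\hat u_1(z)-\tfrac16\hat u_1(z)\hat u_1'(z).$$

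Set $\xi(z)=0$ if $z\notin D$, or if $\tilde f$ is not positive on the coarse cube containing $z$. The estimator $\hat I$ is $J^{-1}\sum_i\xi(Z_i)$, truncated to a fixed interval containing all values of $I$ on $\mathcal F$.

Neither $D$ nor $\tilde f$ is stored in full. To compute $\xi(Z_i)$ we need only $Z_i$, one count, one polynomial and three running sums.

**PROPOSITION 3.2.** *For suitable $A,A'$ and large $n$, this estimator satisfies $E|\hat I-I|\le(\log n)^Cn^{-\min(a,\gamma)}$, uniformly in $f\in\mathcal F$ and in $a$.*

### 3.4 *Proofs*

Write $x\lesssim y$ if $x\le(\log n)^Cy$ for large $n$, with $C$ independent of $A$ and $A'$. A quantity is *negligible* if it is uniformly smaller than every power of $1/n$.

Call a unit cube $U$, and each bin within it, *regular* if $P(U)\ge n^{-2}$. By (2.3), the irregular cubes have total probability $O(n^{-2\gamma})$. By the Cauchy–Schwarz inequality they contribute $O(n^{-\gamma})$ to $\int f|\log f|$.

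On a regular cube, $\|\log f\|_{C^s}\lesssim1$. For $A$ large, every regular bin therefore satisfies

$$\|g_Q-1\|_{C^s}\lesssim h^{\min(s,1)},\tag{3.3}$$

and the left side tends to zero uniformly. The chain rule and Taylor's theorem also show that, for $1\le r\le K$,

$$\inf_{\pi\in\operatorname{range}\Pi}\|(1-g_Q)^r-\pi\|_\infty\lesssim\delta .\tag{3.4}$$

**LEMMA 3.1.** *For a regular bin and $m$ larger than a constant, $(E\hat\Psi_Q^2)^{1/2}\lesssim\delta^2+m^{-1}$. Moreover $|\Psi_Q|\lesssim\delta^2$.*

PROOF. Put $\zeta=\delta+m^{-1/2}$, and let $\|\cdot\|$ denote root mean square at a fixed point $y$. Both projections are bounded in the supremum norm. Hence $\|1-\hat g_i\|$ and $\|1-\hat g_i'\|$ are at most 1, while $\|\hat g_i-g_Q\|$ and $\|\hat g_i'-g_Q\|$ are $\lesssim\zeta$.

The $r$th integrand in $\hat\Psi_Q$ equals $\sum_{i\le r}(\hat g_i-\hat g_i')F_i$, where

$$F_i=\prod_{j<i}(1-\hat g_j')\prod_{i<j\le r}(1-\hat g_j).$$

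Replace the independent factors of $F_i$ one at a time by $1-g_Q$, and apply (3.4). This gives a nonrandom $\pi$ in the range of $\Pi$ with $\|F_i-\pi\|\lesssim\zeta$.

Now $\hat g_i-\hat g_i'$ is orthogonal to $\pi$ and independent of $F_i$. By Minkowski's inequality,

$$\int(\hat g_i-\hat g_i')F_i=\int(\hat g_i-\hat g_i')(F_i-\pi)$$

has root mean square $\lesssim\zeta^2$. Summing over $i$ and $r$ proves the first assertion. Letting $m\to\infty$ proves the second. ∎

The next lemma allows many probes to share the same data.

**LEMMA 3.2.** *Consider finitely many disjoint sets, each of $P$-probability at most $q\le1/2$. Let $Z_1,\dots,Z_J$ be independent, identically distributed, and independent of the data. Suppose that for each $z$, either $\xi(z)=0$, or $\xi(z)$ depends only on the indices and values of the observations in one of the sets, $Q(z)$. Suppose that $Q(Z_1)$ equals each set with probability at most $q$, and that $E\xi(z)^2\le v$ for all $z$. Then*

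$$\operatorname{var}\Big\{J^{-1}\sum_i\xi(Z_i)\Big\}\le v(J^{-1}+3q).$$

PROOF. Let $X^Q$ equal $X$ if $X\in Q$, and a dummy symbol otherwise. After subtracting constants, functions of $X^Q$ and $X^{Q'}$, for $Q\ne Q'$, are functions $w,w'$ supported on $Q,Q'$. Their covariance is $-Ew\,Ew'$. Also $(Ew)^2\le qEw^2$, so $(Ew)^2\le2q\operatorname{var}w$. The maximal correlation of $X^Q$ and $X^{Q'}$ is therefore at most $2q$.

For independent pairs, the maximal correlation between the two resulting sequences is the largest of the individual maximal correlations (Witsenhausen (1975)). So for $i\ne j$, the covariance of $\xi(Z_i)$ and $\xi(Z_j)$ given $Z_i,Z_j$ is at most $2qv$ when the sets differ. It is at most $v$ when they coincide, which has probability at most $q$. The conditional means are independent, and the lemma follows. ∎

*Proof of Proposition 3.1*

The probability that some irregular unit cube contains $L$ observations is at most $\sum_U\{nP(U)\}^L\le n^{2-L}$. All returns are bounded by a power of $n$, since $|\hat\Psi_Q|\le C^K$. We may therefore assume that probes of irregular bins return zero.

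(i) DECOMPOSITION OF $I$. Let $\bar f$ equal $k_0q_Q$ on each base bin $Q$, and put $I_0=\int_{D_0}f\log\bar f$. The density $\bar f$ obeys (2.1) with another constant, so $\log\bar f(X_1)$ also has uniformly bounded moments. We claim that

$$\Big|I-I_0-\sum_Qq_Q\{\Psi_Q+\chi_Q\log(k_0q_Q)\}\Big|\lesssim n^{-\min(\sigma,\gamma)},\tag{3.5}$$

the sum being over regular bins with $k\le n$.

Indeed, $x\log x-x+1=\sum_{r\ge2}(1-x)^r/\{r(r-1)\}$ near $x=1$. Hence

$$\Psi_Q=\int\Pi'g_Q\log\Pi'g_Q-\int\Pi g_Q\log\Pi g_Q+O(n^{-1}),$$

and the sum in (3.5) telescopes over scales. Apart from irregular cubes and an error $\lesssim n^{-1}$, what remains is

$$\sum_Q q_Q\int(g_Q\log g_Q-\Pi g_Q\log\Pi g_Q),$$

summed over the first scale with $k>n$. The integrand is $(1+\log g_Q)(g_Q-\Pi g_Q)+O\{(g_Q-\Pi g_Q)^2\}$. The function $1+\log g_Q$ is within $\lesssim h^s$ of a polynomial, to which $g_Q-\Pi g_Q$ is orthogonal. Each integral is thus $\lesssim h^{2s}\le n^{-\sigma}$ in absolute value. This proves (3.5).

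(ii) THE HISTOGRAM TERM. With $P_n$ the empirical law,

$$\hat I_0-I_0=(P_n-P)\{1_{D_0}(1+\log\bar f)\}+\sum_{Q\subset D_0}\{\hat q_Q\log(\hat q_Q/q_Q)-\hat q_Q+q_Q\}.$$

The last sum lies between 0 and $\sum(\hat q_Q-q_Q)^2/q_Q$, so its mean is at most $(2R_0)^pk_0/n$.

On regular bins, $\log\bar f-\log f\to0$ uniformly. The irregular bins and the complement of $D_0$ have probability tending to zero. By the moment bounds, $1_{D_0}(1+\log\bar f)-(1+\log f)\to0$ in $L^2(P)$, uniformly over $\mathcal F$. Therefore

$$\sup_{\mathcal F}E|(\hat I_0-I_0)-(\bar I-I)|=o(n^{-1/2}).\tag{3.6}$$

(iii) BIAS OF THE PROBES. In an infinite sample, let $\tau$ and $\tau'$ be the times of the $L$th and $(L-1)$th visits to a regular bin $Q$. The formula for negative binomial probabilities gives

$$E\Big\{\frac{L-1}{\tau-1}F(\tau)\Big\}=q_Q\,EF(\tau'+1).\tag{3.7}$$

A sum of $\tau'$ independent standard exponential variables has the law of $q_Q^{-1}$ times a sum of $L-1$ of them. Taking expected logarithms shows that

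$$E\Lambda(\tau'+1)=\log(k_0q_Q).$$

Also $E\Lambda(\tau'+1)^2\lesssim1$, because $|\log q_Q|\lesssim1$.

If $q_Q<L/(4b)$, Chernoff's bound shows that $\Pr(\tau'+1\le b)$ is negligible. This covers all bins outside $\mathcal Q$, and all bins when $\phi>4B$. If $q_Q\ge L/(4b)$, the second half of an epoch has at least $Km$ observations in $Q$ except with negligible probability. Given which observations fall in $Q$, their rescaled values are independent with density $g_Q$.

Let $b_h$ be the largest power of two satisfying $b\le n/2$ and the second condition in (3.1), or zero if there is none. By (3.7), up to a negligible error,

$$\sum_bES_{h,b}=\sum_Qq_Q\,E\big[1\{\tau'+1\le b_h\}\{\Psi_Q+\chi_Q\Lambda(\tau'+1)\}\big],$$

where $Q$ runs over all regular bins of side $h$.

The indicator may be dropped with negligible error when $q_Q\ge4L/b_h$, and so whenever

$$nkq_Q\ge16Lk+8y,\qquad\text{where } y=(k/k_0)^{1/\kappa}\ge1.$$

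By (2.3) and (3.3), the remaining bins have total probability

$$\lesssim(k/n)^\gamma+\min\{1,(y/n)^\gamma\}.$$

For $h<h_0$ we multiply this by $|\Psi_Q|\lesssim k^{-\sigma}=k_0^{-\sigma}y^{-a}$. For $h=h_0$ the multiplier is $\lesssim1$. Together with (3.5), this gives

$$\Big|I-I_0-\sum ES_{h,b}\Big|\lesssim k_0n^{-\min(\sigma,\gamma)}+k_0^{-\sigma}n^{-\min(a,\gamma)}.\tag{3.8}$$

(iv) VARIANCE OF THE PROBES. The factor before the braces in (3.2) is at most $C\phi^\gamma$. For pairs in use, $1\le N\le4Bn$, so that

$$\phi^\gamma N^{-x}\le Cn^{-\min(\gamma,x)}\qquad(0\le x\le1).\tag{3.9}$$

Consider first the part of $S_{h,b}$ that comes from $\hat\Psi_Q$. Since $\delta^2+m^{-1}\le Cb/t$, Lemma 3.1 bounds the second moment of one return by $\lesssim\phi^{2\gamma}(b/t)^2$. Apply Lemma 3.2 with $q=B/k$, and use the independence of epochs. As $b/t\le\delta^2+3b/n$ and $b/n=Lk/N$, the variance is

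$$\lesssim\phi^{2\gamma}\Big(\frac bt\Big)^2\frac tn\Big(\frac1J+\frac1k\Big)
\lesssim\phi^{2\gamma}\Big(\frac{\delta^2k}{NJ}+\frac{k^2}{N^2J}+\frac{\delta^2}N+\frac k{N^2}\Big).$$

By (3.1), $k\le k_0N^\kappa$ and $\delta^2k\le k_0N^{(\kappa-a)_+}$. Also $J\ge ck_0^3N^{\mu_1}$. The definition of $\mu_1$ and the inequality $a\le1/2$ then bound each of the first two terms in parentheses by $Ck_0^{-1}N^{-2a}$. The third is at most $\delta_0^2N^{-2a}$, and the fourth is at most $k_0N^{\kappa-2}$. By (3.9), the standard deviation is

$$\lesssim(k_0^{-1/2}+\delta_0)\,n^{-\min(a,\gamma)}+k_0\,n^{-\min(\gamma,1-\kappa/2)}.\tag{3.10}$$

The part that comes from $\Lambda$ occurs only for $h=h_0$. In the same way, its variance is $\lesssim\phi^{2\gamma}t/(nk_0)\lesssim\phi^{2\gamma}\delta_0^{-2}/N$. It is negligible unless $\phi\le4BR_0^{-\alpha}$, since otherwise every base bin outside $D_0$ has $q_Q<L/(4b)$. Its standard deviation is therefore

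$$\lesssim\delta_0^{-1}R_0^{-\alpha(\gamma-1/2)_+}\,n^{-\min(\gamma,1/2)}.\tag{3.11}$$

(v) CONCLUSION. There are $O(\log^2n)$ pairs $(h,b)$, so (3.6), (3.8), (3.10) and (3.11) prove the first assertion.

Under the conditions of the second assertion, $\sigma$, $\gamma$ and $1-\kappa/2$ all exceed $1/2$. The logarithmic factors hidden in $\lesssim$ do not depend on $A$ or $A'$. Taking $A$ large makes the total contribution of (3.8) and (3.10) equal to $o(n^{-1/2})$. Then taking $A'$ large does the same for (3.11). ∎

*Proof of Proposition 3.2*

Fix $A$ so that the left side of (3.3) tends to zero. In this proof, the factors hidden in $\lesssim$ may depend on $A$ and $A'$. Put $\zeta_Q=N_Q^{-\sigma/(2+2\sigma)}$. For $A'$ large, the following hold with probability $1-O(n^{-1})$:

- $N_Q/2\le n'q_Q\le2N_Q$ for base bins in $D$, which are therefore regular;
- $nq_Q\lesssim1$ for the other base bins;
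- $|\tilde f/f-1|\le C\zeta_Q\log n\le1/8$ on each base bin $Q\subset D$.

The first two follow from Chernoff's bound and (2.1). For bins of very small probability we use $\Pr(N_Q\ge x)\le(enq_Q/x)^x$, which is summable over $Q$. For the third, the relative approximation error on a coarse cube is $O(\zeta_Q)$ and the expected count there is of order $\zeta_Q^{-2}$. Bernstein's inequality then applies to each of the $O(n)$ coefficients.

Condition on the second and third segments, and suppose that these events hold. Put $u=f/\tilde f-1$ on $D$, and write $\langle w\rangle=\int_Dw\tilde f$. The mean $u_j$ of $\hat u_j$ is the projection of $u$ in $L^2(\tilde f\,dx)$. Hence

$$\int_Dfu_j=\langle u\rangle+\langle u_j^2\rangle,\qquad \int_Dfu_1^2=\langle u_1^2\rangle+\langle uu_1^2\rangle .$$

Since $(1+u)\log(1+u)=u+u^2/2-u^3/6+O(u^4)$, it follows that

$$\int_Df\log f-E\xi(Z_1)=\tfrac13\langle u\rangle+\tfrac12\langle(u-u_2)^2\rangle-\tfrac16\langle u^3-uu_1^2\rangle+O(\langle u^4\rangle).\tag{3.12}$$

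Here $\langle u\rangle$ is the difference between $P(D)$ and the proportion of the third segment in $D$. Its unconditional mean absolute value is $O(n^{-1/2})$.

Rescale a coarse cube in $Q$ to unit size. By Taylor's theorem and equivalence of norms on polynomials, $u$ has $C^s$ norm $\lesssim\zeta_Q$ there. So $u^2$ has $C^s$ norm $\lesssim\zeta_Q^2$. With $d=N_Q^{-\sigma(1+\kappa)/4}$, we deduce that

$$|u-u_2|^2\lesssim N_Q^{-a},\qquad |u-u_1|\lesssim d,$$

and that $u^2$ is within $\lesssim\zeta_Qd$ of a polynomial on each middle cube. Now

$$u^3-uu_1^2=2(u-u_1)u^2-u(u-u_1)^2.$$

By orthogonality, $Q$ contributes $\lesssim q_Q\zeta_Qd^2$ to the cubic term in (3.12).

Because $\kappa\le2/(1+\sigma)$, both $\zeta_Qd^2$ and $\zeta_Q^4$ are at most $N_Q^{-a}$. The last three terms of (3.12) are therefore

$$\lesssim\sum_{Q\subset D}q_QN_Q^{-a}\lesssim\int f\min\{1,(nf)^{-a}\}\lesssim n^{-\min(a,\gamma)},$$

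by (2.3). Likewise $\int_{D^c}f|\log f|\lesssim n^{-\gamma}$.

On a cube of probability $q$, the projection kernel is $O(1/q)$. Hence $E\hat u_1(z)^2\le CN_Q^{(\kappa-1)/2}$ and $E\hat u_2(z)^2\le CN_Q^{\kappa-1}$, so that $E\xi(z)^2\lesssim n^{\kappa-1}$. Moreover $\xi(z)$ uses only observations in the middle cube containing $z$, and that cube has probability at most $C/n$. By Lemma 3.2 the conditional variance is

$$\lesssim n^{\kappa-1}(J^{-1}+n^{-1})\lesssim n^{-2a}.$$

Truncation does not increase the error, and it limits the contribution of the exceptional event to $O(n^{-1})$. ∎

*Proof of (2.5) and Theorem 2.2(a)*

Real quantities may be rounded to $O(\log n)$ bits at a cost of $O(n^{-1})$ in expected error. This is because their ranges, and the derivatives of the returns with respect to them, are bounded by powers of $n$. For the second estimator this is needed only on the events listed in the last proof.

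Arrange the probes for each pair $(h,b)$ into $J$ sequences, each having one probe per epoch. Each sequence is a one-pass computation with polylogarithmic memory. The same is true of $\hat I_0$ and of each $\xi(Z_i)$. The results of these computations are combined by a weighted sum, so we may divide the computations among the passes. Thus, for some $C'$, the two estimators are $(T,M)$-estimators when $M\ge(\log n)^{C'}$ and $TM\ge n^{\mu_j}(\log n)^{C'}$, for $j=1,2$ respectively.

Define $\mu'$ by $n^{\mu'}=n^\mu(\log n)^{-C'}$, and take $a=\min\{1/2,\beta(\mu')\}$. If $\mu'\le2\sigma$, then $a\le\sigma$ and $\mu_1\le\mu'$, so Proposition 3.1 applies. Otherwise $a=\sigma(1+\mu')/(1+2\sigma)$ and $\mu_2=\mu'$, so Proposition 3.2 applies. This proves (2.5).

For Theorem 2.2(a), take $a=1/2$ in Proposition 3.1. Then $\mu_1=\{p/(2s)-1\}_+$. ∎

## 4. Lower bounds

### 4.1 *Methodology*

Let $\psi$ be a function on $[0,1]^p$ with $|\psi|\le1$ that changes sign under the reflection $x_1\mapsto1-x_1$. Divide $[0,1)^p$ into $k$ equal cubes, called *cells*, and let $\psi_i$ be the copy of $\psi$ on cell $i$. For $z\in\{-1,1\}^k$ put

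$$f_z=1+\epsilon\sum_{i=1}^kz_i\psi_i .$$

**THEOREM 4.1.** *Suppose that $k\le n^2$, $0<\epsilon\le(\log n)^{-2}$ and*

$$\epsilon^4\,\frac nk\Big(1+\frac nk\Big)TM\le(\log n)^{-8}.\tag{4.1}$$

*Consider the law of any $(T,M)$-estimator under uniform sampling, and its law under sampling from $f_z$ with $z$ uniformly random. Their total variation distance is $O\{(\log n)^{-1/2}\}$.*

The case $\psi=\pm1$ is that of testing uniformity on $2k$ letters. In the stated range, and up to logarithmic factors, the theorem shows that the sample size must be at least

$$\min\left\{\frac k{\epsilon^2(TM)^{1/2}},\ \frac k{\epsilon^4TM}\right\}.$$

For one pass, Diakonikolas *et al.* (2019) proved a bound of order $k/(\epsilon^2M)$, and obtained the dependence $\epsilon^{-4}$ in a restricted range with $n<k$. Theorem 2.2(b) concerns $n>k$ and needs the square root.

It is not enough to split the sample between two parties and bound their communication, since either party could solve the problem alone. Instead we redraw $z$ after shorter and shorter stretches of the data. When each observation has its own $z$, the sample is uniform. Two successive stages of this process differ only in the *dependence* between adjacent stretches, and detecting that dependence does require communication.

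The next lemma says how much. In a deterministic two-party protocol, one party sees $X$ and the other sees $Y$. Each message is a function of the sender's input and the earlier messages. The *transcript* is the list of all messages.

**LEMMA 4.1.** *Let $\nu$ be a probability law, and let $u$ satisfy*

$$\int u\,d\nu=0,\qquad |u|\le\theta\le\tfrac12,\qquad \nu(u\ne0)\le\lambda.$$

*Under $\mathbb P$, let the pairs $(X_i,Y_i)$, $i\le d$, be independent with law $\{1+u(x)u(y)\}\nu(dx)\nu(dy)$. Under $\bar{\mathbb P}$, let all $2d$ variables be independent with law $\nu$. If the transcript $W$ consists of $\ell$ bits, then*

$$\mathrm{KL}(\mathbb P_W\,\|\,\bar{\mathbb P}_W)\le60\,\lambda\theta^4\ell .$$

### 4.2 *Proofs*

*Proof of Lemma 4.1*

Write $\mathsf I$ for mutual information under $\mathbb P$. Bars denote quantities under $\bar{\mathbb P}$. The conditional law of a transcript has the *product form* $\Pr(W=w\mid x,y)=a_w(x)b_w(y)$. For any channel of this form, put

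$$\Delta=\mathsf I(X;Y)-\mathsf I(X;Y\mid W)=\mathsf I(X;W)+\mathsf I(Y;W)-\mathsf I(X,Y;W).$$

(i) TWO BOUNDS FOR $\Delta$. Under $\bar{\mathbb P}$, the law of $(X,Y)$ given $W=w$ is a product $\rho\otimes\rho'$. Let $\Gamma(x,y)$ be the likelihood ratio of $(X,Y)$ under $\mathbb P$ to $\bar{\mathbb P}$, and put

$$F(x)=\int\Gamma(x,y)\rho'(dy),\qquad F'(y)=\int\Gamma(x,y)\rho(dx),\qquad Z=\rho(F)=\rho'(F').$$

Then $Z=\mathbb P(w)/\bar{\mathbb P}(w)$, and

$$\frac{\mathbb P(w\mid x)\,\mathbb P(w\mid y)}{\mathbb P(w)\,\mathbb P(w\mid x,y)}=\frac{F(x)F'(y)}Z .$$

Under $\mathbb P$, the law of $(W,X)$ is $\bar{\mathbb P}(w)F(x)\rho(dx)$, and similarly for $(W,Y)$. Hence

$$\Delta=\bar E\{\rho(F\log F)+\rho'(F'\log F')-Z\log Z\}.$$

By Jensen's inequality, each of the first two terms is at least $Z\log Z$. On the other hand, $x\log x\le(x-1)+(x-1)^2$ and $\bar EZ=1$. Therefore

$$\mathrm{KL}(\mathbb P_W\,\|\,\bar{\mathbb P}_W)\le\Delta\le\bar E\big[\rho\{(F-1)^2\}+\rho'\{(F'-1)^2\}\big].\tag{4.2}$$

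(ii) ONE PAIR. Let $d=1$. We may assume that $S=\{u\ne0\}$ has $\nu(S)=\lambda>0$. The right side of (4.2) is then

$$\bar E\{\rho(u^2)\rho'(u)^2+\rho'(u^2)\rho(u)^2\}.$$

Put $U=\rho(S)/\lambda$ and $V=\rho'(S)/\lambda$. Let $H=\int\{(d\rho/d\nu)^{1/2}-1\}^2d\nu$, and define $H'$ likewise from $\rho'$. The triangle and Cauchy–Schwarz inequalities give

$$\lambda(U^{1/2}-1)^2\le H,\qquad \rho(u)^2\le2\theta^2\lambda(U+1)H,\qquad \rho(u)^2\le\rho(u^2)\le\theta^2\lambda U,$$

with corresponding bounds for $\rho'$. Note that $\lambda U,\lambda V\le1$. Considering in turn the cases $V\le4$, $U\le4$ and $\min(U,V)>4$, we obtain

$$\rho(u^2)\rho'(u)^2\le16\lambda\theta^4H'+2\lambda^2\theta^4\{(U-1)(V-1)\}_+ .\tag{4.3}$$

Under $\bar{\mathbb P}$, the variables $X$ and $Y$ are independent both unconditionally and given $W$. Thus $\bar E(U-1)(V-1)=0$, and the positive part in (4.3) has the same mean as the negative part.

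If $U>1>V$, put $x=U^{1/2}-1$ and $y=1-V^{1/2}$. Then

$$(U-1)(1-V)\le x^2+4xy\le3(x^2+y^2)\le3(H+H')/\lambda .$$

The case $V>1>U$ is the same. Adding (4.3) to its mirror image now gives $\Delta\le28\lambda\theta^4\bar E(H+H')$.

Since $H\le\mathrm{KL}(\rho\|\nu)$,

$$\bar EH\le\bar{\mathsf I}(X;W)\le\bar{\mathsf I}(X;W\mid Y)\le\tfrac43\,\mathsf I(X;W\mid Y).$$

For the last step, the conditional information is the minimum, over kernels $G$, of the expectation of $\mathrm{KL}\{\Pr(\cdot\mid X,Y)\,\|\,G(\cdot\mid Y)\}$. This integrand is nonnegative, and $\Gamma\ge3/4$. We conclude that every product-form channel on one pair satisfies

$$\Delta\le38\lambda\theta^4\{\mathsf I(X;W\mid Y)+\mathsf I(Y;W\mid X)\}.\tag{4.4}$$

(iii) MANY PAIRS. Put $R_i=(X_{<i},Y_{>i})$, which is independent of $(X_i,Y_i)$. By the chain rule,

$$\mathsf I(X;Y\mid W)=\sum_i\mathsf I(X_i;Y\mid W,X_{<i})\ge\sum_i\mathsf I(X_i;Y_i\mid W,R_i).$$

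Given $R_i$, the blocks $X_{>i}$, $Y_{<i}$ and $(X_i,Y_i)$ are independent. The conditional channel from $(X_i,Y_i)$ to $W$ therefore has product form. Since $\mathsf I(X;Y)=\sum_i\mathsf I(X_i;Y_i)$, (4.4) gives

$$\Delta\le38\lambda\theta^4\sum_i\{\mathsf I(X_i;W\mid X_{<i},Y_{\ge i})+\mathsf I(Y_i;W\mid X_{\le i},Y_{>i})\}.$$

Conditioning the first term also on $Y_{<i}$ cannot decrease it, because $Y_{<i}$ is independent of $X_i$ given $(X_{<i},Y_{\ge i})$. The first terms thus sum to at most $\mathsf I(X;W\mid Y)\le\ell\log2$. By symmetry, so do the second terms. The lemma now follows from (4.2). ∎

*Proof of Theorem 4.1*

By convexity of total variation, we may fix the seed.

Define an experiment $\mathcal E_j$ as follows. Divide the time interval $[0,1)$ into $2^j$ equal intervals, and draw an independent uniform $z$ for each. During each interval, observations arrive as a Poisson process of rate $2n$, and their values have density $f_z$. Run the estimator on the first $n$ arrivals, returning zero if there are fewer than $n$.

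Up to an exponentially small error, $\mathcal E_0$ is sampling from $f_z$ with one random $z$. Let $j_*=\lceil3\log_2n\rceil$. In $\mathcal E_{j_*}$, with probability $1-O(n^{-1})$ no interval has two arrivals, and the observations are then independent and uniform. It remains to compare $\mathcal E_j$ with $\mathcal E_{j+1}$ for each $j<j_*$.

Give the left halves of the $2^j$ intervals to one party and the right halves to the other. They simulate the estimator by handing over, at the end of each half-interval, its state and the number of observations read in the current pass. The resulting transcript determines the estimate, and has length

$$\ell\le C\,2^j\,TM\log n .\tag{4.5}$$

For a given interval and cell, let $x$ and $y$ be the configurations of arrivals in that cell during the two halves. Each has expected size $\lambda_j=n2^{-j}/k$. Let $\nu$ be their common marginal law, and let $u(x)$ be the posterior mean of the cell's sign given $x$. By Bayes' formula,

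$$u(x)=\tanh\Big\{\sum_{v\in x}\operatorname{artanh}\big(\epsilon\psi_i(v)\big)\Big\},$$

and the law of $x$ given the sign $\pm1$ is $(1\pm u)\nu$. Thus $(x,y)$ has law $\{1+u(x)u(y)\}\,\nu\otimes\nu$ in $\mathcal E_j$, and law $\nu\otimes\nu$ in $\mathcal E_{j+1}$. In both experiments the $2^jk\le2n^5$ pairs are independent. Since $u$ vanishes on the empty configuration, $\nu(u\ne0)\le\min(1,\lambda_j)$.

Given the sign, the sum inside $\tanh$ is compound Poisson. Its jumps are bounded by $2\epsilon$, its mean by $2\lambda_j\epsilon^2$ in absolute value, and its variance by $4\lambda_j\epsilon^2$. By (4.1), $\lambda_j\epsilon^2\le(\log n)^{-4}$. Bernstein's inequality gives

$$\nu(|u|>\theta_j)\le n^{-8},\qquad\text{where }\theta_j=C\epsilon(1+\lambda_j)^{1/2}\log n,$$

and $\theta_j\le1/2$ for large $n$.

Replace $u$ by $u1\{|u|\le\theta_j\}$. The reflection symmetry of $\psi$ makes $u$ symmetrically distributed under $\nu$, so the mean is still zero. The joint law of all the pairs changes by $O(n^{-3})$ in total variation.

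Now apply Lemma 4.1 and (4.5). Since $(1+\lambda)\min(1,\lambda)\le2\lambda$, the divergence between the transcript laws is at most

$$C\epsilon^4(1+\lambda_j)\lambda_j\,2^jTM(\log n)^5\le C\epsilon^4\Big(1+\frac nk\Big)\frac nk\,TM(\log n)^5\le C(\log n)^{-3}.$$

By Pinsker's inequality, the laws of the estimate in $\mathcal E_j$ and $\mathcal E_{j+1}$ differ by $O\{(\log n)^{-3/2}\}$. Summing over the $O(\log n)$ values of $j$ completes the proof. ∎

*Proof of (2.4) and Theorem 2.2(b)*

Take $\psi$ to be nonzero, infinitely differentiable and supported in the open unit cube. Put

$$\Phi(t)=\int(1+t\psi)\log(1+t\psi),\qquad 0\le t\le\tfrac12 .$$

Then $\Phi(0)=\Phi'(0)=0$, and every derivative of $\Phi$ of even order at least 2 is strictly positive.

(i) THE MEMORY TERM. Suppose that $TM\le n$. Let $k$ be the least $p$th power of an integer that exceeds $n^{\beta(\mu)/\sigma}(\log n)^9$, and let $\epsilon=ck^{-\sigma/2}$. For small $c$, the uniform density and all the $f_z$ belong to $\mathcal F$. We have

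$$\frac{\beta(\mu)}\sigma=\max\Big(\frac{2+\mu}{2+2\sigma},\ \frac{1+\mu}{1+2\sigma}\Big),$$

which is bounded away from 0 and 2. The conditions of Theorem 4.1 therefore hold for large $n$.

The uniform density has $I=0$, and each $f_z$ has $I=\Phi(\epsilon)\ge c'\epsilon^2$. Under at least one of these densities, the error is at least $\Phi(\epsilon)/2\ge(\log n)^{-C}n^{-\beta(\mu)}$ with probability at least $1/2-o(1)$.

If $2s<p<4s$, then $\beta(\mu)=(2+\mu)s/(2s+p)$ on $[0,1]$, and this equals $1/2$ at $\mu=p/(2s)-1$. Theorem 2.2(b) follows.

(ii) TWO CLASSICAL TERMS. The following bounds hold for all estimators. First, compare $1+t\psi$ at a small fixed $t>0$ with the same density at $t+cn^{-1/2}$. This gives risk at least $c'n^{-1/2}$.

Next, let $z,z'$ be independent and uniform. The $\chi^2$ divergence of the mixture of the $f_z^{\otimes n}$ from the uniform law satisfies

$$1+\chi^2=E\Big(1+\frac{\epsilon^2\int\psi^2}k\sum_iz_iz_i'\Big)^n\le\exp\{n^2\epsilon^4/(2k)\}.$$

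Take $\epsilon=ck^{-\sigma/2}$, with $k$ a $p$th power of the order of a large multiple of $n^{2/(1+2\sigma)}$. This gives risk at least $c'n^{-4s/(4s+p)}$. Since $\min\{1/2,\beta(1)\}=\min\{1/2,4s/(4s+p)\}$, these two bounds cover the case $TM>n$.

(iii) THE TAIL TERM. We match moments, as in Lepski, Nemirovski and Spokoiny (1999). Put $R=\lceil n^{(1+\eta)/\alpha}\rceil$ and $\phi=R^{-\alpha}$. On each unit cube $U\subset[1,R+1)^p$ let $f=\phi(1+t_U\psi_U)$, where $\psi_U$ is the translate of $\psi$ and $0\le t_U\le1/2$. Spread the remaining mass uniformly on $[0,1)^p$. Then $f\in\mathcal F$, and

$$I=\text{const.}+\phi\sum_U\Phi(t_U).$$

Fix an even integer $j>(1+\eta)/\eta$. Define two priors under which the variables $2jt_U$ are independent and binomial $(j,1/2)$, conditioned to be even under the first prior and odd under the second. The difference between the two prior means of a function of $t_U$ is a positive multiple of a $j$th finite difference of that function. Hence the moments of order less than $j$ agree, while the means of $\Phi(t_U)$ differ by a positive constant.

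The prior means of $I$ thus differ by a constant multiple of $R^p\phi$, which is of order $n^{-\gamma(1+\eta)}$. The prior standard deviations are only $O(R^{p/2}\phi)$.

The two marginal densities of the sample coincide wherever no perturbed cube contains $j$ or more observations. The complementary event has probability at most $R^p(n\phi)^j\to0$. The risk of any estimator is therefore at least a constant multiple of $n^{-\gamma(1+\eta)}$, which exceeds $n^{-\gamma-\eta}$ for large $n$. This completes the proof of (2.4). ∎
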